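\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite,amsfonts,amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{property}{{\bf Property}}

\begin{document}

\title{Second-order optimal frame setting for Dynamic-Frame Aloha with unknown population size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the number $n$ of tags is known, the shortest average identification period of Dynamic-Frame Aloha is $en-\zeta\ln n+O(1)$ slots, with $\zeta=-0.5/\ln(1-e^{-1})$. We determine the second term when $n$ is unknown, frames are explored entirely, and the reader distinguishes empty, successful and collided slots. For a Poisson population of known mean $\nu$, the minimum over all strategies is $e\nu-\gamma\ln\nu+O(1)$, with $\gamma=\zeta e/(e-1)^2$. It is attained, within a bounded number of slots, by starting from length $\lceil\nu\rceil$ and following each frame with $\cE$ empty and $\cC$ collided slots by one of length $\lceil(\cE+e\cC)/(e-1)\rceil$. Without prior information, the least asymptotic worst-case excess over $en$ is $4n/\ln n$ for deterministic strategies and $en/\ln n$ for randomized ones. If instead frames may be restarted, the penalty for not knowing $n$ drops to $O(\ln n)$, and one strategy has efficiency above $e^{-1}$ for all large $n$.
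\end{abstract}

\section{Introduction}

Protocols of the Aloha family \cite{abramson} are widely used in radio frequency identification (RFID), where a reader must collect one packet from each of $n$ tags over a collision channel. In Dynamic-Frame Aloha (DF-Aloha), introduced by Schoute \cite{schoute}, the reader announces a frame of $r$ slots and every unidentified tag replies in one of them, chosen at random. A tag that is alone in its slot is identified. The others form the backlog, for which the reader announces a new frame. The design problem is to choose the frame lengths so as to minimize the average length $L(n)$ of the identification period (IP), or equivalently to maximize the efficiency $n/L(n)$.

The case of known $n$ was settled by Barletta, Borgonovo and Cesana \cite{bbc}. The best frame length equals the backlog, and it gives
\be L(n)=en-\zeta\ln n+O(1),\qquad \zeta=-\frac{0.5}{\ln(1-e^{-1})}=1.090\ldots \label{eq:known}\ee
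A real reader, however, does not know $n$. As observed in \cite{bbc}, it is common to set the frame length equal to some backlog estimate, leaving aside the question of which strategy is optimal.

Many estimates have been proposed, e.g., \cite{schoute,vogt,floerkemeier}. When the distribution of $n$ is given, Zhu and Yum \cite{zhu} show that matching the frame to the estimate need not be optimal, and they compute better lengths numerically. Best strategies for Poisson populations are studied in \cite{gap}. When nothing is known about $n$, Schoute's estimate has asymptotic efficiency about $0.311$, whereas $e^{-1}$ can be reached if frames may be restarted before their end \cite{ae2}. Restart does not raise this limit \cite{restart}. The work closest to ours is that of Barletta and Borgonovo \cite{bb19}, who reach $e^{-1}$ for unknown $n$ with an oscillating gap that decays on average like $1/\ln n$. An excess of order $n/\ln n$ over $en$ is therefore already present in their work. To our knowledge, however, no counterpart of (\ref{eq:known}), that is, a sharp second term with a converse valid for all strategies, has been available for unknown $n$.

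In this paper we provide it. For frames that are explored entirely, as in \cite{bbc}, we prove the following.
\begin{itemize}
\item For a Poisson population of known mean $\nu$, the optimum is $e\nu-\gamma\ln\nu+O(1)$, with $\gamma=1.003\ldots$ An explicit linear rule, which looks only at the last frame, comes within a bounded number of slots of the best strategy that uses the entire history.
\item Without prior information, the least value of $\limsup_n (L(n)-en)/(n/\ln n)$ is $4$ for deterministic strategies and $e$ for randomized ones.
\item For priors of mean $\nu$, supported within $o(\nu)$ of it, and of variance $s^2\gg\nu\ln\nu$, the least excess is asymptotic to $\min\{s^2/(2\nu),\nu/\ln\nu\}$. Thus, beyond $s/\nu=\sqrt{2/\ln\nu}$, a first frame of about $\nu/\ln\nu$ slots is better than one matched to the mean.
\end{itemize}
If restart is allowed, we give a strategy, independent of $n$, with $L(n)\le en-0.43\ln n$ for large $n$, and we prove that no strategy does better than $en-O(\ln n)$. In this last model we do not determine the best coefficient of $\ln n$.

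The analysis measures every frame by the slots it wastes with respect to efficiency $e^{-1}$ (Lemma \ref{lem:waste}). Theorem \ref{th:track} evaluates the linear rule from an arbitrary starting point, and all our strategies end by calling this rule. Lemma \ref{lem:post} limits what any strategy can learn about the backlog and leads to Theorem \ref{th:poisson}. Lemmas \ref{lem:lower} and \ref{lem:upper} reduce the problem without prior information to online bidding \cite{bidding}, from which Theorems \ref{th:minimax} and \ref{th:narrow} follow. Theorem \ref{th:restart} deals with restart. Appendix A collects properties of a single frame, and Appendix B proves a local estimate for the number of collided tags.

\section{Analysis}

In a frame $(N,r)$, each of $N$ tags selects one of $r\ge1$ slots, uniformly and independently. The reader learns whether each slot is empty, successful or collided, and we denote the respective counts by $\cE$, $\cS$, $\cC$. The IP ends with the first frame that has no collisions. A deterministic strategy is any rule that selects each frame length from the earlier outcomes. A randomized strategy is a random choice of a deterministic one, made independently of the tags. Frames are explored entirely except in Section \ref{sec:restart}.

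The letters $c,K$ denote positive constants that may change from line to line, and $H_N=\sum_{i=1}^N1/i$. We set
\[ \rho=1-e^{-1},\qquad v=1-\frac{e}{(e-1)^2},\qquad \gamma=\zeta(1-v),\qquad I=\frac{e-1}{e(e-2)}=0.8800\ldots \]

The \emph{waste} of a group of slots is their number minus $e$ times the number of successes among them. The whole IP has mean waste $L(n)-en$, and frame $(N,r)$ has mean waste
\[ w(N,r)=r-eN(1-1/r)^{N-1}. \]
When proving lower bounds we may assume that the IP has finite mean. Inside an expectation, the waste of a frame may then be replaced by $w$, provided that we decide to do so before the frame starts. Let $\omega(\lambda)=1-\lambda e^{1-\lambda}\ge0$.

\begin{lemma}\label{lem:waste} The mean waste has the following properties.
\begin{enumerate}
\item[(a)] If $|N-r|\le N/2$, then
\[ w(N,r)=\frac{(N-r)^2}{2N}-\frac12+O\left(N^{-1/2}+\frac{|N-r|^3}{N^2}\right). \]
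\item[(b)] For all $N,r$, we have $w(N,r)\ge r\omega(N/r)-2\ge c\min\{(N-r)^2/r,\,r\}-2$.
\item[(c)] From backlog $N$, the remaining mean waste of any strategy is at least $-eH_N$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\lambda=N/r$. Near $\lambda=1$ we have $\omega(\lambda)=(\lambda-1)^2/2+O(|\lambda-1|^3)$, and everywhere $\omega(\lambda)\ge c\min\{(\lambda-1)^2,1\}$. Part (a) follows from
\[ eN(1-1/r)^{N-1}=r\lambda e^{1-\lambda}\left(1+\frac{2-\lambda}{2r}+O(r^{-2})\right) \]
and $|N-r|/N\le N^{-1/2}+|N-r|^3/N^2$. The left side above never exceeds $r\lambda e^{1-\lambda}e^{1/r}\le r\lambda e^{1-\lambda}+2$, which gives (b).

If the number of tags in a slot is binomial with $N\ge1$ trials, its success probability $q$ is at most $(1-1/N)^{N-1}$. Therefore
\be 1-eq\ge-eq/N. \label{eq:slot}\ee
Hence $w(N,r)\ge-e\,\E[\cS]/N$. The sum of the ratios of successes to backlog over the remaining frames is at most $H_N$, and (c) follows.
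\end{IEEEproof}

\subsection{Tracking the backlog}

We call \emph{Tracking Rule} the strategy that, after every frame with $\cC\ge1$, selects the length
\be r'=\left\lceil\frac{\cE+e\,\cC}{e-1}\right\rceil\ge2. \label{eq:rule}\ee
It can be read as a steady-state Kalman filter for the backlog. Let $T(N,r)$ be its average IP when the first frame is $(N,r)$.

\begin{theorem}\label{th:track} Uniformly in $N\ge1$ and $r\ge2$, we have $T(N,r)=O(N+r)$ and
\be T(N,r)=eN-\gamma\ln N+\frac{e(N-r)^2}{2N}+O\left(1+\frac{|N-r|^3}{N^2}\right). \label{eq:track}\ee
\end{theorem}
\begin{IEEEproof}
Let $D=N-r$, and let primes denote the values after one frame.

\textbf{Part I.} We always have $r'\le3r$. There are three cases.
\begin{itemize}
\item If $N\ge10r$, Property \ref{pr:frame}a gives $\E[\cC]\ge0.999r$, so $\E[r']\ge1.5r$. Since $N'\ge9r\ge r'$, we get $\E|D'|\le|D|-0.5r$.
\item If $r\ge10N$, then $r'\le r/(e-1)+N/2+1\le0.7r$. Hence $|D'|\le0.7r\le|D|-0.2r$.
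\item Otherwise $|D'|\le10r$ and $\E[\cS]\ge4^{-10}N\ge cr$.
\end{itemize}
For large $K$, the nonnegative quantity $5|D|+KN$ therefore decreases on average by at least $r$ in a frame of length $r$. This proves $T\le5|D|+KN$.

\textbf{Part II.} Let $V=eN-\gamma\ln N+eD^2/(2N)$ and $Q=|D|^3/N^2$. Once the IP has ended, we read $T$, $V$, $Q$ as $0$ and $N^{-1/2}$ as $1$. Consider the states
\[ \Omega=\{N\ge N_0,\ |D|\le\delta N\}, \]
where $\delta$ is small and $N_0$ is then chosen large. Since $\cE+\cS+\cC=r$, rule (\ref{eq:rule}) gives
\[ D'=D+\cE+\frac{\cS-r}{e-1}+O(1). \]
In $\Omega$, Property \ref{pr:frame}d then yields
\be \E[D']=\rho D+O(1+D^2/N),\qquad \mathrm{Var}[D']=\frac{v\rho}{e}N+O(|D|+\sqrt N), \label{eq:mom}\ee
where we used $e^{-2}(e-2-1/(e-1))=v\rho/e$.

Set $\xi=|D|/N+N^{-1/2}$, and note that $\xi$ and $N\xi^3$ are both $O(Q+N^{-1/2})$. By Properties \ref{pr:frame}b and \ref{pr:frame}d, the $L^4$ norms of $D'/N$ and $N'/N-\rho$ are $O(\xi)$. Moreover $|N'/N-\rho|=O(\delta)$ outside an event of probability $O(e^{-cN})$. That event is negligible, since all the quantities involved are polynomially bounded in $N$. Hence, up to errors $O(Q+N^{-1/2})$, the mean of $\ln(N'/N)$ is $\ln\rho$ and the mean of $D'^2/N'$ is $\rho D^2/N+v/e$. Using Lemma \ref{lem:waste}(a) and $-\gamma\ln\rho=(1-v)/2$, we get
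\begin{align}
r+\E[V']-V&=\left(\frac{D^2}{2N}-\frac12\right)+\frac{1-v}{2}+\left(\frac v2-\frac{D^2}{2N}\right)+O(Q+N^{-1/2})\nonumber\\
&=O(Q+N^{-1/2}). \label{eq:resid}
\end{align}

It remains to sum these errors. The $L^3$ norm of $D'$ is at most $(\rho+O(\delta))|D|+O(\sqrt N)$. Since $(a+b)^3\le1.1a^3+Kb^3$ for $a,b\ge0$, in $\Omega$ we have
\[ \E[Q']\le0.8\,Q+O(N^{-1/2}),\qquad \E[N'^{-1/2}]\ge1.1\,N^{-1/2}. \]
Let $\Lambda=K_1Q+K_2(2-N^{-1/2})$. If $K_1$ and then $K_2$ are large, $\Lambda-\E[\Lambda']$ exceeds the absolute value of (\ref{eq:resid}) in $\Omega$. Outside $\Omega$, Part I gives $|T-V|=O(1+Q)$, so we can also ensure $|T-V|\le\Lambda$ there. As $T=r+\E[T']$, the process $|T-V|-\Lambda$ is a bounded submartingale until it leaves $\Omega$. It leaves almost surely, with a nonpositive value. Thus $|T-V|\le\Lambda$ everywhere.
\end{IEEEproof}

We now show that no strategy tracks a Poisson population better, up to $O(1)$ slots. Let the population size $\cN$ be Poisson with mean $\nu$, and fix a deterministic strategy. Such a strategy may insert very short frames, which cost little. To account for them we group the frames into \emph{steps}.

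Step $k$ has a scale $m_k$, with $m_1=\nu$, and begins with backlog $N_k$. Its \emph{preamble} is the longest initial run of frames, possibly void, whose total length is at most $m_k^{1/10}$. The next frame is its \emph{main frame}, with length $r_k$ and counts $\cS_k,\cC_k$. This frame closes the step, and we set $m_{k+1}=\rho r_k$. A main frame is \emph{typical} if $\cS_k$ and $\cC_k$ are within $2r_k^{3/5}$ of $r_k/e$ and $(1-2/e)r_k$, respectively.

Fix a large constant $R$. Step $k$ is \emph{regular} if all earlier steps are regular with typical main frames, every slot of its preamble is collided, and
\[ m_k\ge R,\qquad |r_k-m_k|\le5m_k^{3/5}. \]
Regularity is determined by the outcomes $\cH_k$ that precede the $k$-th main frame. Along regular steps the lengths $r_i$ decrease geometrically, and consequently
\be r_k=\rho^{k-i}r_i\left(1+O(r_k^{-2/5})\right),\qquad i\le k. \label{eq:geom}\ee
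In particular there are at most $2\zeta\ln\nu+O(1)$ regular steps.

A regular step is \emph{matched} if $|N_k-r_k|\le r_k^{3/5}$. Let $\tilde w_k=w(N_k,r_k)$ if step $k$ is matched, and $\tilde w_k=0$ otherwise.

\begin{lemma}\label{lem:post} If step $k$ is regular, then $\E[\tilde w_k\mid\cH_k]\ge-(1-v)/2-Kr_k^{-1/5}$.
\end{lemma}
\begin{IEEEproof}
Let $a_j(x)$ be the coefficient of $z^x$ in $(e^z-1-z)^j$. Frame $(N,r)$ produces a specified outcome sequence with $s$ successes and $j$ collisions with probability $N!\,r^{-N}a_j(N-s)$.

For an integer $|y|\le r_k^{3/5}$, let $\pi(y)=\PR(N_k=r_k+y\mid\cH_k)$. The corresponding backlog at step $i\le k$ is $x_i=r_k+y+\cS_i+\dots+\cS_{k-1}$. Regularity and (\ref{eq:geom}) give $x_i=r_i+O(r_i^{3/5})$. By Bayes' formula,
\[ \pi(y)\propto\frac{\nu^{x_1}}{x_1!}\ \prod_{i<k}\frac{x_i!}{r_i^{x_i}}\,a_{\cC_i}(x_{i+1})\ \prod_{i\le k}P_i(x_i), \]
where $P_i(x_i)=1-O(1/r_i)$, by Property \ref{pr:frame}a, is the probability that all slots of preamble $i$ are collided. Therefore
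\[ \ln\frac{\pi(y)}{\pi(y-1)}=\ln\frac{\nu}{x_1}+\sum_{i<k}\left(\ln\frac{x_i}{r_i}+\ln\frac{a_{\cC_i}(x_{i+1})}{a_{\cC_i}(x_{i+1}-1)}\right)+O(1/r_k). \]
The constants of Property \ref{pr:local} satisfy $(1-2/e)\mu=\rho$ and $(1-2/e)\sigma^2=1-I$. In particular $x_{i+1}-\mu\cC_i=O(\cC_i^{3/5})$, so that property applies. Apart from a term independent of $y$, the $i$-th summand equals
\[ \frac{y}{r_i}-\frac{y}{(1-I)r_i}+O(r_i^{-4/5})=-\frac{y}{(e-1)v\,r_i}+O(r_i^{-4/5}). \]
Likewise, $\ln(\nu/x_1)$ contributes $-y/r_1+O(r_1^{-4/5})$. Summing over $i$ and then over $y$, we find a number $\beta$, depending only on $\cH_k$, such that
\[ \pi(y)\propto e^{\beta y-Jy^2/2}\left(1+O(r_k^{-1/5})\right),\qquad J=\frac1{r_1}+\frac{1}{(e-1)v}\sum_{i<k}\frac1{r_i}. \]
By (\ref{eq:geom}),
\[ r_kJ=\left(\rho^{k-1}+\frac{1-\rho^{k-1}}{v}\right)\left(1+O(r_k^{-2/5})\right), \]
and the first factor lies between $1$ and $1/v$.

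Pairing $y$ with $-y$ replaces $e^{\beta y}$ by $\cosh(\beta y)$. This weight is nondecreasing in $y^2$, so removing it cannot increase the normalized second moment. Comparing the remaining sums with Gaussian integrals gives
\[ \E[(N_k-r_k)^2\mid\cH_k,\ \text{step $k$ matched}]\ge\frac{1-O(r_k^{-1/5})}{J}\ge vr_k-O(r_k^{4/5}). \]
By Lemma \ref{lem:waste}(a), the stated bound holds conditionally on a match. As the bound is negative, it remains valid after multiplying by the probability of a match.
\end{IEEEproof}

\begin{theorem}\label{th:poisson} Let $\cN$ be Poisson with known mean $\nu\ge2$. Over all deterministic or randomized strategies,
\[ \inf\E[L(\cN)]=e\nu-\gamma\ln\nu+O(1). \]
The Tracking Rule with first frame $\lceil\nu\rceil$ exceeds this infimum by at most a constant independent of $\nu$.
\end{theorem}
\begin{IEEEproof}
The upper bound follows by averaging (\ref{eq:track}), since $\E|\cN-\nu|^3=O(\nu^{3/2})$ and $\PR(\cN<\nu/2)=O(e^{-c\nu})$.

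For the lower bound it suffices to consider a deterministic strategy and $\nu\ge R$. Let $\tau$ be the first step that is not regular. Let $X$ be the waste of its preamble, plus the value of $w$ for its main frame, minus $eH_{N_\tau}$. Frames that do not take place count as zero. Preambles of regular steps have nonnegative waste, so Lemma \ref{lem:waste}(c) gives
\be \E[L(\cN)]-e\nu\ge\E\Big[\sum_{k<\tau}\tilde w_k\Big]+\E[Y],\qquad Y=X+\sum_{k<\tau\text{ unmatched}}w(N_k,r_k). \label{eq:split}\ee
By Lemma \ref{lem:post} and (\ref{eq:geom}), the first expectation on the right is at least $-\gamma\ln\nu-O(1)$. We must show that $\E[Y]\ge-O(1)$.

Set $p(x)=2x^{1/10}+2+e(1+\ln x)$. Then $X\ge-p(x)$ whenever $x\ge\max\{1,m_\tau,N_\tau\}$. For large $R$, Lemma \ref{lem:waste}(b) shows that each unmatched regular step has
\be w(N_k,r_k)\ge cr_k^{1/5}-2\ge p(2r_k)>0. \label{eq:unm}\ee

We say that an \emph{accident} occurs at $0$ if $|\cN-\nu|>4\nu^{3/5}$ or the first preamble has a non-collided slot. An accident occurs at $k\ge1$ if step $k$ is matched, but its main frame is not typical or the next preamble has a non-collided slot. A matched step with a typical main frame leaves
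\be |N_{k+1}-m_{k+1}|\le3r_k^{3/5}\le4m_{k+1}^{3/5}. \label{eq:next}\ee
By Property \ref{pr:frame}, an accident at $k$ therefore has conditional probability $O(\exp(-cr_k^{1/5}))$, and it implies $Y\ge-p(2r_k)$. An accident at $0$ has probability $O(\exp(-c\nu^{1/5}))$, and it implies $Y\ge-p(2\nu+\cN)$. Since the $r_k$ are distinct integers, accidents contribute at least $-O(1)$ to $\E[Y]$.

Suppose now that there is no accident. If some regular step is unmatched, the first such step $k$ has $|N_k-m_k|\le4m_k^{3/5}$. Then $N_\tau$ and $m_\tau$ are at most $2r_k$, and (\ref{eq:unm}) gives $Y\ge0$.

If all regular steps are matched, then $|N_\tau-m_\tau|\le4m_\tau^{3/5}$ by (\ref{eq:next}), and step $\tau$ can fail to be regular in only two ways. Either $m_\tau<R$, and then $Y\ge-p(2R)$, or $m_\tau\ge R$ and $|r_\tau-N_\tau|>m_\tau^{3/5}$. In the latter case $(N_\tau-r_\tau)^2/r_\tau\ge m_\tau^{1/5}/3$. The preamble is entirely collided, and together with the main frame it has more than $m_\tau^{1/10}$ slots. Lemma \ref{lem:waste}(b) then gives
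\[ Y\ge cm_\tau^{1/10}-2-eH_{N_\tau}\ge0, \]
which completes the proof.
\end{IEEEproof}

\subsection{Searching for the population size}

The \emph{blind sequence} $b_1,b_2,\ldots$ of a deterministic strategy consists of the lengths it selects as long as it has observed nothing but collisions. For $t>0$, let $\kappa$ be the first index with $b_\kappa\ge t$, and set
\[ B(t)=b_1+\dots+b_\kappa,\qquad G(n,t)=\min\{n,\ b_1+\dots+b_{\kappa-1}+b_\kappa\omega(n/b_\kappa)\}. \]
If there is no such index, let $B=\infty$ and $G=n$. In online bidding \cite{bidding}, $B(t)$ is the cost of submitting the bids $b_k$ until one reaches a hidden threshold $t$. The next two lemmas show that the reader faces this problem, with threshold
\[ \ell_n=n/\ln n. \]

\begin{lemma}\label{lem:lower} Fix $0<\epsilon<1$. Uniformly over deterministic strategies and $t\le(1-\epsilon)\ell_n$,
\[ L(n)-en\ge(1-o(1))\,G(n,t)-O(\ln n). \]
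\end{lemma}
\begin{IEEEproof}
For large $n$ and $b<t$, Property \ref{pr:frame}a shows that a slot of frame $(n,b)$ is non-collided with probability at most $n^{-1-\epsilon}$. In particular $w(n,b)\ge(1-o(1))b$.

Let $j$ be the largest index, not exceeding $\kappa$, with $b_1+\dots+b_{j-1}\le n$. With probability at least $1-n^{-\epsilon}$, the first $j-1$ frames contain only collisions. In that case the values of $w$ for the first $j$ frames sum to at least $(1-o(1))G(n,t)-2$, by Lemma \ref{lem:waste}(b). Otherwise we stop after the first frame with a non-collided slot, and the values of $w$ collected so far are positive. In both cases Lemma \ref{lem:waste}(c) bounds the remaining mean waste from below by $-eH_n$.
\end{IEEEproof}

Given integers $b_k\ge2$ with $3/2\le b_{k+1}/b_k\le4$, the \emph{Search Strategy} uses these lengths until a frame contains an empty slot. If this frame has length $b$, the strategy computes
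\[ \hat n=\frac{\ln(\cE/b)}{\ln(1-1/b)} \]
and continues with the Tracking Rule, starting from length $\max\{2,\lceil\hat n\rceil-\cS\}$.

\begin{lemma}\label{lem:upper} Fix $0<\epsilon<1$. Uniformly over such sequences with $b_1\le3\ell_n$, the Search Strategy has
\[ L(n)-en\le B((1+\epsilon)\ell_n)+o(\ell_n). \]
\end{lemma}
\begin{IEEEproof}
In frame $(N,b)$, let $E=\E[\cE]=b(1-1/b)^N$. When $\cE\ge1$,
\be |\hat n-N|\le b\,|\ln(\cE/E)|. \label{eq:est}\ee
Let $p\in\{2,3\}$. If $\cE\ge E/2$, then $|\ln(\cE/E)|^p\le K\cE/E$. The event $1\le\cE<E/2$ has probability at most $4/E$ by Property \ref{pr:frame}c, and on it $|\ln(\cE/E)|\le\ln E$. Hence, for every $N$,
\[ \E[|\hat n-N|^p;\ \cE\ge1]=O(b^p). \]

Take $t=(1+\epsilon)\ell_n$, so that $B(t)=O(\ell_n)$. If the search ends by frame $\kappa$, it uses at most $B(t)$ slots and leaves between $n/2$ and $n$ tags. The next frame length differs from this backlog by at most $|\hat n-N|+1$. By Theorem \ref{th:track}, tracking then contributes at most
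\[ en+O\Big(1+\sum_{k\le\kappa}\big(b_k^2/n+b_k^3/n^2\big)\Big)=en+O(n/\ln^2n). \]
In frame $\kappa$ we have $E\ge n^{\epsilon/2}$ for large $n$, so the search goes further with probability at most $n^{-\epsilon/2}$. It always ends by the first frame longer than $n$, and $\hat n\le b\ln b$. By the linear bound of Theorem \ref{th:track}, this case contributes $O(n^{1-\epsilon/2}\ln n)=o(\ell_n)$.
\end{IEEEproof}

We can now determine the price of having no prior information. The constants $4$ and $e$ are the known competitive ratios of online bidding \cite{bidding}. We include the bidding arguments because a truncated version is needed here.

\begin{theorem}\label{th:minimax} Over strategies that do not depend on $n$, the minimum of
\be \limsup_{n\to\infty}\frac{L(n)-en}{n/\ln n} \label{eq:ratio}\ee
is $4$ in the deterministic case and $e$ in the randomized case. The Search Strategy attains these values with $b_k=2^k$ and with $b_k=\lceil e^{k+U}\rceil$, respectively, where $U$ is uniform on $[0,1]$.
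\end{theorem}
\begin{IEEEproof}
\textbf{Part I.} The first sequence has $B(x)\le4x$ for $x\ge1$. For the second and large $x$, the first of the numbers $e^{k+U}$ to reach $x$ is distributed as $xe^U$, whose mean is $(e-1)x$. Summing the geometric series gives $\E[B(x)]\le ex+O(\ln x)$. Lemma \ref{lem:upper} now proves both upper bounds.

\textbf{Part II.} Suppose that a possibly randomized strategy makes (\ref{eq:ratio}) smaller than some $\alpha\in(0,\infty)$. Take $t=(1-\epsilon)\ell_n$. If $\epsilon$ is small, Lemma \ref{lem:lower} gives, for all large $n$,
\[ \E[G(n,t)]\le(\alpha-\epsilon)t,\qquad \E[G(2n,t)]=O(\ell_n). \]
We first rule out the possibility that the strategy profits from guessing $b_\kappa\approx n$. Since $\omega(\lambda)+\omega(2\lambda)\ge c$ for all $\lambda$, the event $b_\kappa>n/\sqrt{\ln n}$ implies
\[ G(n,t)+G(2n,t)\ge cn/\sqrt{\ln n}. \]
Its probability is therefore $o(1)$. Outside this event, $G(n,t)\ge(1-o(1))\min\{n,B(t)\}$. As $B$ is nondecreasing and $\ell_{n+1}/\ell_n\to1$, for every fixed $M$ we obtain
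\be \E[\min\{B(x),Mx\}]\le\alpha x\qquad\text{for all large real }x. \label{eq:bid}\ee

\textbf{Part III.} For a deterministic strategy, (\ref{eq:bid}) with $M>\alpha$ gives $B(x)\le\alpha x$. Let $y_1<y_2<\cdots$ be the record values of the blind sequence, $s_j$ their partial sums, and $q_j=s_j/s_{j-1}>1$. Letting $x$ decrease to $y_j$ yields $s_{j+1}\le\alpha y_j$ for large $j$. Hence
\[ q_{j+1}\le\alpha(1-1/q_j)\le\alpha q_j/4. \]
If $\alpha<4$ this forces $q_j\to0$, which is impossible.

For a randomized strategy, fix $A>1$ and $M>\alpha A$, and take $y_0$ large. By (\ref{eq:bid}), the event $B(Ay_0)\le My_0$ has probability at least $1-\alpha A/M$. On it, $B(x)\le Mx$ throughout $[y_0,Ay_0]$. Let now $y_1<\dots<y_h$ be the records from the first one reaching $y_0$ to the first one reaching $Ay_0$. For $y_0<x\le Ay_0$, the sum $B(x)$ includes every $y_j$ with $y_{j-1}<x$. Since $u\ge e\ln u$,
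\[ \int_{y_0}^{Ay_0}\frac{B(x)}{x^2}\,dx+\frac{B(Ay_0)}{Ay_0}\ge\sum_{j=1}^h\frac{y_j}{y_{j-1}}\ge e\ln A. \]
Taking expectations gives $\alpha(1+\ln A)\ge(1-\alpha A/M)\,e\ln A$. We let $M\to\infty$ and then $A\to\infty$, and conclude that $\alpha\ge e$.
\end{IEEEproof}

The same lemmas show how accurate prior information must be for a frame matched to the mean to be a good first choice.

\begin{theorem}\label{th:narrow} Consider known priors with mean $\nu\to\infty$ and variance $s^2$, supported within $o(\nu)$ of $\nu$, and such that $s^2/(\nu\ln\nu)\to\infty$. Then
\[ \inf\E[L(\cN)]-e\nu\sim\min\left\{\frac{s^2}{2\nu},\ \frac{\nu}{\ln\nu}\right\}. \]
If the first frame is required to have length $\lceil\nu\rceil$, the least excess is instead asymptotic to $s^2/(2\nu)$.
\end{theorem}
\begin{IEEEproof}
A first frame of length $\lceil\nu\rceil$ has mean waste $(1+o(1))s^2/(2\nu)$, and later frames can recover only $O(\ln\nu)$, by Lemma \ref{lem:waste}. Consider the Search Strategy with $b_k=2^{k-1}\lceil\nu\rceil$. Except with probability $O(e^{-c\nu})$, its first frame has $\cE\ge E/2$ and leaves at least $\nu/2$ tags. In that case (\ref{eq:est}) gives $|\hat n-\cN|=O(|\cE-E|)$, whose $L^3$ norm is $O(\sqrt\nu)$. The exceptional case lasts $O(\nu\ln\nu)$ slots on average. By Theorem \ref{th:track}, the mean waste after the first frame is thus at most $O(1)$. This proves the last claim.

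With $b_k=2^{k-1}\lceil(1+2\epsilon)\ell_\nu\rceil$, Lemma \ref{lem:upper} gives an excess of at most $(1+2\epsilon+o(1))\ell_\nu$. The upper bound follows.

For the converse, take deterministic strategies and apply Lemma \ref{lem:lower} with $t=(1-2\epsilon)\ell_\nu$. We may assume that $\kappa$ is finite, as otherwise $G=\cN$. The length $b=b_\kappa$ does not depend on $\cN$. Pass to a subsequence along which $b/\nu$ converges in $[0,\infty]$. If the limit is $0$, then $\E[G]\ge(1-o(1))t$. If it is $1$, then
\[ \E[G]\ge(1-o(1))\frac{\E[(\cN-b)^2]}{2\nu}\ge(1-o(1))\frac{s^2}{2\nu}. \]
In all other cases $\E[G]\ge c\nu$. Letting $\epsilon\to0$ completes the proof.
\end{IEEEproof}

\subsection{Frame restart}\label{sec:restart}

Suppose now that the reader may abandon a frame after any slot, and that all unidentified tags take part in the next frame. The IP ends when a frame is explored entirely without collisions.

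\begin{theorem}\label{th:restart} With frame restart:
\begin{enumerate}
\item[(a)] every strategy, even one that knows $n$, has $L(n)\ge en-K\ln n$ for $n\ge2$, where $K$ is an absolute constant;
\item[(b)] for every $\epsilon>0$ there is a deterministic strategy, independent of $n$, such that for all large $n$
\[ L(n)\le en-\left(\gamma-\frac1{2I}-\epsilon\right)\ln n,\qquad \gamma-\frac1{2I}=0.435\ldots \]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) In frame $(N,r)$, suppose that $s$ successes and $j$ collisions have been observed and that $k\ge1$ slots remain. Set $M=N-s-2j$. The conditional probability of $y$ tags in the next slot is proportional to $1/y!$ times the coefficient of $z^{N-s-y}$ in $(e^z-1-z)^je^{(k-1)z}$. Since $e^z-1-z=z^2\int_0^1(1-u)e^{uz}du$, this product equals
\[ \int_{[0,1]^j}\frac{(k-1+u_1+\dots+u_j)^{M-y}}{y!\,(M-y)!}\prod_{i=1}^j(1-u_i)\,du_i. \]
The conditional law is therefore a mixture of binomials with $M$ trials. Thus (\ref{eq:slot}) holds with $M$ in place of $N$, and $q=0$ if $M=0$. Each success lowers $M$ by one, so the mean waste from any point of the frame until it is left is at least $-eH_N$.

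Let $Z\ge1$ be the number of slots explored and $S$ the number of successes among them. We claim that
\be \E[Z]\ge e(1-K/N)\,\E[S]. \label{eq:claim}\ee
It suffices to consider large $N$. If $r>6N$, each of the first $3N$ slots has conditional success probability at most $1/3$. Hence
\[ \E[Z-eS]\ge\big((3-e)N-eH_N\big)\PR(Z>3N)\ge0. \]
If $r\le6N$, let $Y_i$ be the number of tags that selected slot $i$. We always have $M\ge\sum_i\max\{Y_i-2,0\}$. Each tag shares its slot with at least two others with probability bounded away from zero, so this sum has mean at least $2cN$. By the bounded differences inequality \cite{mcdiarmid}, it exceeds $cN$ with probability $1-O(N^{-2})$. Thus $\E[Z-eS]\ge-e\E[S]/(cN)-O(1/N)$, and (\ref{eq:claim}) follows because $Z\ge1$. Summing (\ref{eq:claim}) over the frames gives $L(n)\ge en-eKH_n$.

(b) A \emph{probe} is a frame abandoned after its first slot. The strategy has three phases. The first is a coarse search in the spirit of \cite{willard,gfl}. The second is a stochastic approximation, with multiplicative updates as in \cite{hajek} and weights as in \cite{rivest}. The third is the Tracking Rule.

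\textbf{Phase 1.} Probe with lengths $\lceil e^i\rceil$ for $i=1,4,9,\ldots$, until a non-collided slot occurs, at $i=j^2$. Then probe with $i=(j-1)^2+1,(j-1)^2+2,\ldots$, until a non-collided slot occurs again, at $i=\theta$.

Every exponent is tried at most twice. By Property \ref{pr:frame}a, a collision at some exponent above $\ln n+y$ has probability $O(e^{-2y})$, and a non-collision at some exponent below $\ln n-y$ has probability $O(\exp(-ce^y))$. Exponents $(j-1)^2$ and $\theta-1$, when positive, produced collisions, while $j^2$ and $\theta$ produced non-collisions. It follows that the phase, whose length is $j+\theta-(j-1)^2$, lasts $O(\sqrt{\ln n})$ slots on average, and that
\be \PR(|\theta-\ln n|>y)=O(e^{-2y}). \label{eq:tail}\ee

\textbf{Phase 2.} Fix a small $\eta>0$. Below, constants may depend on $\eta$, except in terms written $O(\eta)$ or $O(\eta/t)$. Start at $t=3$ with $\theta_3=\theta$. Let $s_t\le t$ be the total number of successes so far, and set $r_t=\lceil e^{\theta_t}\rceil-s_t$. Stop at the first time $\tau$ with $\tau\ge\eta e^{\theta_\tau}$. At each $t<\tau$, probe with length $r_t$ and set
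\[ \theta_{t+1}=\theta_t+\frac{u_t}{It}, \]
where $u_t$ equals $-1$, $0$ or $1/(e-2)$ for an empty, successful or collided slot, respectively.

Let $z_t=\ln n-\theta_t$. A binomial law with success probability $1/r$ is within total variation distance $1/r$ of the Poisson law with the same mean \cite{barbour}. For $t<\tau$ we have $r_t\ge t/(2\eta)$. Hence, up to $O(\eta/t)$, the three outcome probabilities are those of a Poisson variable with mean
\be \lambda_t=\frac{n-s_t}{e^{\theta_t}-s_t}=1+\frac{e^{z_t}-1}{1-s_te^{-\theta_t}},\qquad 0\le s_te^{-\theta_t}\le\eta. \label{eq:load}\ee
Under a Poisson law with mean $\lambda$, the mean of $u_t$ is the increasing function
\[ f(\lambda)=\frac{1-(1+\lambda)e^{-\lambda}}{e-2}-e^{-\lambda}. \]
We have $f(1)=0$ and $f'(1)=I$, and the second moment of $u_t$ at $\lambda=1$ is also $I$. To make the drift linear, define
\[ g(z)=z\exp\int_0^z\left(\frac{I}{f(e^y)}-\frac1y\right)dy,\qquad\text{so that}\qquad g'(z)f(e^z)=Ig(z). \]
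This function is smooth and increasing, with $g'(0)=1$ and $g',g''=O(1+|g|)$. Its modulus has order $e^{I|z|}$ as $z\to-\infty$ and $e^{\rho z}$ as $z\to+\infty$.

Set $\Gamma_t=g(z_t)$. For $t<\tau$ its increment is
\[ \Delta_t=-\frac{g'(z_t)u_t}{It}+O\left(\frac{1+|\Gamma_t|}{t^2}\right). \]
By (\ref{eq:load}), $\lambda_t$ lies on the same side of $1$ as $e^{z_t}$, and at least as far from it. Using $|\Gamma_t|\le\eta+\Gamma_t^2/\eta$ in the error terms, we get, conditionally on the past,
\[ \Gamma_t\E[\Delta_t]\le-\frac{\Gamma_t^2}{t}+\frac{O(\eta)+K\Gamma_t^2}{t^2},\qquad \E[\Delta_t^2]\le\frac{1/I+O(\eta)+K/t+K\Gamma_t^2}{t^2}. \]
For $p\in\{2,9/4\}$ define $a_{p,t}=\E[|\Gamma_t|^p;\tau\ge t]$ and $d_{p,t}=\E[|\Gamma_t|^p;\tau=t]$. We expand the square for $p=2$, and for $p=9/4$ we use
\[ |\Gamma+\Delta|^p\le|\Gamma|^p+p|\Gamma|^{p-2}\Gamma\Delta+K(|\Gamma|^{p-2}\Delta^2+|\Delta|^p). \]
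This gives
\be a_{p,t+1}\le\left(1-\frac pt+\frac K{t^2}\right)(a_{p,t}-d_{p,t})+h_{p,t}, \label{eq:rec}\ee
where $h_{2,t}=(1/I+O(\eta)+K/t)t^{-2}$ and, by Jensen's inequality, $h_{9/4,t}=O(t^{-2}a_{2,t}^{1/8}+t^{-9/4})$.

Since $\rho<I$ and $9I/4<2$, (\ref{eq:tail}) shows that $a_{p,3}=O(1)$. The product of the factors in (\ref{eq:rec}) from time $i$ to time $t$ is $(i/t)^p(1+O(1/i))$. Iterating, first for $p=2$ and then for $p=9/4$, we find that as $t\to\infty$, uniformly in $n$,
\be a_{2,t}\le\frac{1/I+O(\eta)+o(1)}{t},\qquad a_{9/4,t}=O(t^{-9/8}). \label{eq:at}\ee
Summing (\ref{eq:rec}) over a dyadic interval then gives
\be \sum_{i=t}^{2t}d_{p,i}=O(t^{-p/2}). \label{eq:dt}\ee

The conditional mean waste of probe $t$ is
\[ \omega(\lambda_t)+O(\eta/t)\le(1+O(\eta))\Gamma_t^2/2+K|\Gamma_t|^{9/4}+O(\eta/t). \]
By (\ref{eq:at}), the probes with $t\le n$ waste on average at most $(1/(2I)+O(\eta)+o(1))\ln n$ slots. A probe with $t>n$ requires $z_t<-1$, which has probability $O(t^{-9/8})$. Such probes add $O(1)$.

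\textbf{Phase 3.} Run the Tracking Rule from length $\max\{2,r_\tau\}$. If $|z_\tau|\le1$ and $n$ is large, then $\tau$ is within an absolute constant factor of $\eta n$. The backlog is then at least $n/2$, and it differs from the frame length by $O(1+n|\Gamma_\tau|)$. By Theorem \ref{th:track}, the remaining mean waste is at most
\[ -\gamma\ln n+O(1+n\Gamma_\tau^2), \]
and the last term has mean $O(1)$ on this event, by (\ref{eq:dt}).

If $|z_\tau|>1$, the remaining mean waste plus $\gamma\ln n$ is at most
\[ O(n+e^{\theta_\tau})=O(\tau(1+e^{z_\tau}))=O(\tau|\Gamma_\tau|^{9/4}), \]
because $9\rho/4>1$. Summing (\ref{eq:dt}) over dyadic intervals shows that this also has mean $O(1)$. Adding the three phases and taking $\eta$ small proves (b).
\end{IEEEproof}

\section{Conclusions}

We have determined the second-order cost of not knowing the population size in DF-Aloha with entirely explored frames. For a Poisson population of known mean, the cost relative to (\ref{eq:known}) is $(\zeta-\gamma)\ln\nu+O(1)$, with $\zeta-\gamma=0.086\ldots$, and no estimate can improve on rule (\ref{eq:rule}) by more than a bounded number of slots. Without prior information, the asymptotic worst-case cost is $4n/\ln n$, or $en/\ln n$ with randomization, and to leading order it is paid entirely while searching for the first empty slot. Frame restart leaves the limiting efficiency unchanged, but it reduces this cost to $O(\ln n)$. The best coefficient of the logarithm with restart remains open.

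\appendices
\section{}

The following facts on a single frame are standard.

\begin{property}\label{pr:frame} In frame $(N,r)$, let $\lambda=N/r$ and $D=N-r$.
\begin{enumerate}
\item[a)] A given slot is non-collided with probability at most $(1+2\lambda)e^{-\lambda}$, and collided with probability at most $\lambda^2$.
\item[b)] Each of $\cE,\cS,\cC$ differs from its mean by more than $x$ with probability at most $2e^{-x^2/(2N)}$.
\item[c)] $\mathrm{Var}[\cE]\le\E[\cE]$.
\item[d)] If $|D|\le N/2$, then $\E[\cE]=(r-D)/e$ and $\E[\cS]=r/e$, up to errors $O(1+D^2/N)$. Up to errors $O(1+|D|)$,
\[ \mathrm{Var}[\cE]=\frac{e-2}{e^2}N,\qquad \mathrm{Var}[\cS]=\frac{e-1}{e^2}N,\qquad \mathrm{Cov}[\cE,\cS]=-\frac{N}{e^2}. \]
\end{enumerate}
\end{property}
\begin{IEEEproof}
Point a) follows from the binomial law and from a union bound over pairs of tags. Moving one tag changes each count by at most $2$, so b) is the bounded differences inequality \cite{mcdiarmid}. Point c) holds because $(1-2/r)^N\le(1-1/r)^{2N}$ for $r\ge2$. Finally, writing $(x)_i$ for the falling factorial and counting ordered choices of slots,
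\[ \E[(\cE)_i(\cS)_j]=(r)_{i+j}\frac{(N)_j}{r^j}\left(1-\frac{i+j}{r}\right)^{N-j}. \]
Expanding this expression for $i+j\le2$, with relative error $O(r^{-2})$, gives d).
\end{IEEEproof}

\section{}

Let $Y_z$ be a Poisson variable with parameter $z$, conditioned to be at least $2$. Denote its mean and variance by $\mu(z)$ and $\sigma^2(z)$. At $z=1$ they equal
\[ \mu=\frac{e-1}{e-2},\qquad \sigma^2=\frac{e^2-3e+1}{(e-2)^2}. \]

\begin{property}\label{pr:local} Let $a_j(x)$ be the coefficient of $z^x$ in $(e^z-1-z)^j$. As $j\to\infty$, uniformly for $x-\mu j=O(j^{3/5})$,
\[ \ln\frac{a_j(x)}{a_j(x-1)}=-\frac{x-\mu j}{\sigma^2j}+O(j^{-4/5}). \]
\end{property}
\begin{IEEEproof}
We use the classical method of exponential tilting. Since $d\mu(z)/d\ln z=\sigma^2(z)$, the equation $j\mu(z)=x$ has a solution with
\[ \ln z=\frac{x-\mu j}{\sigma^2j}+O(j^{-4/5}). \]
The sum of $j$ independent copies of $Y_z$ has distribution $P(y)=a_j(y)z^y/(e^z-1-z)^j$. It therefore suffices to show that $P(x-1)/P(x)=1+O(1/j)$.

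Let $\phi$ be the characteristic function of $Y_z-\mu(z)$. For $z$ near $1$, the values $2$ and $3$ have probabilities bounded away from zero. Hence $|\phi(t)|\le e^{-ct^2}$ on $[-\pi,\pi]$. On the same interval $\phi(t)=e^{-\sigma^2(z)t^2/2}+O(|t|^3)$, and consequently
\[ \phi(t)^j=e^{-j\sigma^2(z)t^2/2}+O\big(j|t|^3e^{-cjt^2}\big). \]
Fourier inversion gives
\[ P(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\phi(t)^j\,dt\ge cj^{-1/2} \]
and
\[ P(x-1)-P(x)=\frac1{2\pi}\int_{-\pi}^{\pi}(e^{\mathrm{i}t}-1)\phi(t)^j\,dt=O(j^{-3/2}), \]
because $\sin t$ integrates to zero against the Gaussian term. Dividing the two estimates completes the proof.
\end{IEEEproof}

\end{document}
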